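\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\w}{{\bm w}}
\newcommand{\g}{{\bm g}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\hv}{\hat{\bm v}}
\newcommand{\vpca}{\hat{\bm v}_{\mathrm{PCA}}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathbb{U}}

\title{Sparse Gaussian Classification with Unlabeled Data:\\ A Short Proof of the \texttt{LSPCA} Guarantee}
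\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Gaussian classification is a basic model for studying when unlabeled data helps.
Azar and Nadler showed that in this model a polynomial time scheme, \texttt{LSPCA}, finds almost all informative variables and approaches the Bayes error, with too few labels for any supervised method.
We give a short, self-contained proof of their theorem for its full range of parameters.
The scheme twice keeps the largest entries of a vector and then computes a leading eigenvector.
We bound the error of each of these two operations by one deterministic inequality, and use each inequality twice.
The only tail bounds required are for a Gaussian variable and for a scalar average, and no result on the consistency of PCA is imported.
We also give a short proof of the accompanying low-degree lower bound.
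\end{abstract}

\section{Introduction}

Semi-supervised learning (SSL) supplements a small labeled sample with a larger unlabeled one.
How much this helps depends on the model.
For two spherical Gaussians with unstructured means, SSL does not improve on the better of the supervised and unsupervised minimax rates \citep{tifrea}.
\citet{AN} found that under sparsity there is a benefit, of a computational nature.

In their model, a sample and its label are generated by
\begin{equation}
\label{eq:model}
\x=y\bmu+\bxi,\qquad y\sim\mathrm{Unif}\{\pm1\},\qquad \bxi\sim\N(0,{\bf I}_p),
\end{equation}
with $y$ and $\bxi$ independent.
The unknown vector $\bmu$ has entries $\pm\sqrt{\lambda/k}$ on a set $S$ of size $k$, and vanishes elsewhere.
Out of $L+n$ independent samples, the first $L$ are observed with their labels and form the set $\D_L$.
The other $n$ are unlabeled and form $\D_n$.
The dimension $p$ tends to infinity, and
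\begin{equation}
\label{eq:scaling}
k=\lfloor c_1p^\alpha\rfloor,\qquad
L=\Big\lfloor\frac{2\beta k}{\lambda}\log(p-k)\Big\rfloor,\qquad
n=\Big\lfloor c_2\frac{k^\gamma}{\lambda^2}\Big\rfloor,
\end{equation}
where $\alpha,\beta,\gamma,\lambda,c_1,c_2$ are positive constants.

From $\D_L$ alone, the threshold for recovering almost all of $S$ is $\beta=1-\alpha$ \citep{DJ,BNST}.
From $\D_n$ alone, the task is believed to be computationally hard if $\alpha<\frac12$ and $\gamma<2$ \citep{fan,loffler}.
The main result of \citet[Theorem 3.2]{AN} is that their scheme \texttt{LSPCA}, which uses both sets, succeeds for $1-\gamma\alpha<\beta<1-\alpha$.
Like the unsupervised methods of \citet{JL} and \citet{JW}, the scheme runs PCA on a screened set of variables, but here the labels do the screening.

The original proof is the only one known to us. It has three main parts.
The longest analyzes the screening through two binomial large deviation estimates, at a threshold that slowly approaches the signal level.
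The second imports the consistency of PCA from \citet[Theorem 2.3]{nadler}.
The third passes from the eigenvector to the support by contradiction.
We show that one counting inequality does the work of both the first and the third part, and that the second can be done directly.

\paragraph{Our Contributions.}
(i) We prove the \texttt{LSPCA} guarantee, restated as Theorem \ref{thm:main}, from three short lemmas given in Section \ref{sec:theory}.
The key one, Lemma \ref{lem:select}, bounds the fraction of $S$ that is lost when only the largest entries of a vector are kept.
Its bound is a sum over coordinates, so screening is analyzed by taking one expectation.
At a different threshold, the same bound turns an accurate eigenvector into an accurate support estimate.

(ii) Our argument covers the scheme exactly as it is run.
The original proof is written for a simplified screening statistic.
It also derives the risk bound from the first of the two eigenvectors that the scheme computes, and does not discuss the sign.
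We treat the actual statistic, the output eigenvector and its sign.

(iii) Independently of the above, Appendix \ref{app:lowdeg} gives a short proof of the low-degree lower bound of \citet[Theorem 2.6]{AN}.

\paragraph{Notation}
Let $\bth=\bmu/\sqrt\lambda$, a unit vector with $|\theta_j|=1/\sqrt k$ for $j\in S$.
For a nonempty $T\subseteq\{1,\dots,p\}$, let $\U_T$ be the set of unit vectors in $\mathbb R^p$ that vanish outside $T$, and let
\[
\ell(T)=|S\setminus T|/k
\]
be the fraction of the support that $T$ misses.
We call $T$ a \emph{top-$r$ set} of $\ba\in\mathbb R^p$ if $|T|=r$ and $|a_i|\ge|a_j|$ for all $i\in T$, $j\notin T$.
The norm $\|\cdot\|$ is Euclidean, and $\Phi^c(t)=\Prob(\N(0,1)>t)$.
A term $o_P(1)$ tends to zero in probability as $p\to\infty$.

\section{Theoretical Results}
\label{sec:theory}

This section states the three lemmas and describes their origins. The appendix contains all proofs.

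\subsection{From Vectors to Sets}

The first lemma compares a top-$r$ set with thresholding at an arbitrary level.

\begin{lemma}
\label{lem:select}
Let $T$ be a top-$r$ set of $\ba\in\mathbb R^p$, where $r\ge k$. Then, for every $t>0$,
\begin{equation}
\label{eq:select}
\ell(T)\le\frac{|\{j\in S:|a_j|<t\}|}{k}+\frac{|\{j\notin S:|a_j|\ge t\}|}{r}.
\end{equation}
In particular,
\begin{equation}
\label{eq:round}
\ell(T)\le4\|\ba-\bth\|^2.
\end{equation}
\end{lemma}

The two counts in \eqref{eq:select} already appear in the screening analysis of \citet{AN}.
For $r=k$, a comparison of top-$k$ selection with thresholding is given by \citet[Proposition 6]{BMNT}.
What matters here is that for $r>k$ the second count is divided by $r$ rather than by $k$.
This expresses the gain from screening: a longer list tolerates more noise variables above the threshold, and hence requires fewer labels.

\subsection{From Sets to Vectors}

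Let $\bar\x$ be the mean of the unlabeled samples, and let
\[
\hat\Sigma=\frac1n\sum_{i=L+1}^{L+n}(\x_i-\bar\x)(\x_i-\bar\x)^\top,\qquad
\Sigma={\bf I}_p+\lambda\bth\bth^\top
\]
be their sample and population covariance matrices.
A \emph{leading eigenvector on $T$} is a maximizer of $\bu^\top\hat\Sigma\bu$ over $\U_T$.
Equivalently, it is a unit leading eigenvector of the $T\times T$ submatrix of $\hat\Sigma$, padded with zeros.
Its accuracy is governed by $\ell(T)$ and by
\[
\eta(T)=\max_{\bu\in\U_T}\big|\bu^\top(\hat\Sigma-\Sigma)\bu\big|.
\]

\begin{lemma}
\label{lem:pca}
If $\bv$ is a leading eigenvector on $T$ and $\langle\bv,\bth\rangle\ge0$, then
\begin{equation}
\label{eq:pca}
\|\bv-\bth\|^2\le2\ell(T)+4\eta(T)/\lambda.
\end{equation}
\end{lemma}

Lemmas \ref{lem:select} and \ref{lem:pca} are deterministic, so $T$ may depend on the data in any way.
The last lemma shows that $\eta(T)$ is small for a fixed set of size $o(n)$.

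\begin{lemma}
\label{lem:net}
For every $\epsilon>0$ there is a constant $c=c(\epsilon,\lambda)>0$ such that, for every non-random $T$,
\[
\Prob(\eta(T)>\epsilon)\le8\cdot9^{|T|}e^{-cn}.
\]
\end{lemma}

Both lemmas of this subsection use standard techniques.
Lemma \ref{lem:pca} is a rank-one case of the variational argument in \citet[Section 3.2]{VL}.
Lemma \ref{lem:net} follows the covering argument in \citet[Chapter 4]{vershynin}.
We prove both in full.

\section{Semi-Supervised Learning Scheme}
\label{sec:algo}

\subsection{The \texttt{LSPCA} Scheme}

The scheme of \citet{AN} receives $\D_L$, $\D_n$, the sparsity $k$ and a screening factor $\tilde\beta$.
Let $m=\min\{p,\lceil p^{1-\tilde\beta}\rceil\}$, and let $L_\pm$ be the number of samples in $\D_L$ with label $\pm1$.
The labeled data enter through the difference of the class means,
\[
\w_L=\frac1{L_+}\sum_{i\le L:\,y_i=1}\x_i-\frac1{L_-}\sum_{i\le L:\,y_i=-1}\x_i.
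\]
With ties broken arbitrarily, \texttt{LSPCA} computes
\begin{enumerate}
\item a top-$m$ set $S_L$ of $\w_L$, using $\D_L$ only;
\item a leading eigenvector $\vpca$ on $S_L$;
\item a top-$k$ set $\hat S\subseteq S_L$ of $\vpca$;
\item a leading eigenvector $\hv$ on $\hat S$.
\end{enumerate}
It returns $\hat S$ and $\hv$.
\citet{AN} take the sign of $\hv$ from the labeled data, without giving a formula.
We use the natural rule $\langle\hv,\w_L\rangle\ge0$.
If one of the classes is absent from $\D_L$, the output may be arbitrary.

\subsection{Support Recovery and Classification Guarantees}

The excess risk $\mathcal E(C)$ of a classifier $C$ is its error probability on a fresh sample from \eqref{eq:model}, minus the smallest error probability of any classifier.

\begin{theorem}[{\citealp[Theorem 3.2]{AN}}]
\label{thm:main}
In the model \eqref{eq:model} with the scaling \eqref{eq:scaling}, let $0<\alpha<\frac12$, $0<\beta<1-\alpha$ and $\gamma>1$.
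If \texttt{LSPCA} is run with $1-\gamma\alpha<\tilde\beta<\beta$, then for every $\epsilon>0$,
\[
\lim_{p\to\infty}\Prob\Big(\frac{|S\cap\hat S|}{k}\ge1-\epsilon\Big)=1.
\]
Moreover, the classifier $C(\x)=\sign\langle\hv,\x\rangle$ satisfies $\mathcal E(C)\to0$, both in probability and in expectation over the training data.
\end{theorem}

The proof, in Appendix \ref{app:main}, follows the four steps of the scheme.
Taking expectations in \eqref{eq:select} gives $\ell(S_L)\to0$.
After that, in probability and up to signs,
\[
\ell(S_L)\to0
\ \overset{\eqref{eq:pca}}{\Longrightarrow}\
\|\vpca-\bth\|\to0
\ \overset{\eqref{eq:round}}{\Longrightarrow}\
\ell(\hat S)\to0
\ \overset{\eqref{eq:pca}}{\Longrightarrow}\
\|\hv-\bth\|\to0.
\]
The condition $\tilde\beta<\beta$ starts this chain.
The condition $\tilde\beta>1-\gamma\alpha$ gives $m=o(n)$, which makes the term $\eta$ negligible in both uses of \eqref{eq:pca}.

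\begin{remark}
The proof does not use $\alpha<\frac12$.
Also, $\w_L$ and $\hat\Sigma$ are unchanged when all samples are translated by the same vector.
Hence the support guarantee holds for any two class means whose difference is $2\bmu$.
\end{remark}

\section{Summary and Discussion}

The \texttt{LSPCA} guarantee rests on two deterministic facts.
PCA on a set that contains most of the support gives an accurate direction, provided the sample variances on that set are accurate.
Conversely, if some threshold roughly separates signal from noise in a vector, then the largest entries of that vector contain most of the support.
The scheme, the theorem and the plan of screening down to $o(n)$ variables are due to \citet{AN}; our contribution is the simpler proof.
It does not bear on their conjecture that no efficient method succeeds in the remaining region, where $1<\gamma<2$ and $\frac12-\alpha<\beta<1-\gamma\alpha$.

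\appendix

\section{Auxiliary Lemma}

Besides the Gaussian tail bound $\Phi^c(t)\le e^{-t^2/2}$ for $t\ge0$, we need the following form of Chernoff's bound.

\begin{lemma}
\label{lem:chernoff}
Suppose that $\E W=0$ and that $\E e^{sW}$ is finite for $s$ near $0$.
For every $\delta>0$ there is $c>0$ such that, for all $n$, the average $\overline W$ of $n$ independent copies of $W$ satisfies $\Prob(|\overline W|>\delta)\le2e^{-cn}$.
\end{lemma}

\begin{proof}
By Markov's inequality, $\Prob(\pm\overline W>\delta)\le(e^{-s\delta}\E e^{\pm sW})^n$ for $s>0$.
The base is $1-s\delta+O(s^2)$, which is less than $1$ for small $s$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:theory}}

\begin{proof}[Proof of Lemma \ref{lem:select}]
If $|a_j|<t$ for all $j\notin T$, then the first set in \eqref{eq:select} contains $S\setminus T$, and \eqref{eq:select} holds.
Otherwise $|a_j|\ge t$ for all $j\in T$.
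Then the second set contains $T\setminus S$, and
\[
\frac{|T\setminus S|}{r}=1-\frac{|S\cap T|}{r}\ge1-\frac{|S\cap T|}{k}=\ell(T).
\]
For \eqref{eq:round}, take $t=1/(2\sqrt k)$.
Every index $j$ counted in \eqref{eq:select} has $|a_j-\theta_j|\ge t$, so it contributes at most $1/k\le4(a_j-\theta_j)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pca}]
The maximum of $\bu^\top\Sigma\bu=1+\lambda\langle\bu,\bth\rangle^2$ over $\U_T$ is $1+\lambda\sum_{j\in T}\theta_j^2=1+\lambda(1-\ell(T))$.
The vector $\bv$ maximizes a function that is within $\eta(T)$ of this one on $\U_T$. Therefore
\[
\lambda\langle\bv,\bth\rangle^2\ge\lambda(1-\ell(T))-2\eta(T).
\]
Since $0\le\langle\bv,\bth\rangle\le1$, we have $\|\bv-\bth\|^2=2-2\langle\bv,\bth\rangle\le2-2\langle\bv,\bth\rangle^2$, and \eqref{eq:pca} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $M=\hat\Sigma-\Sigma$.
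Fix a unit vector $\bu$, and put $\rho=\langle\bu,\bmu\rangle$ and $h_i=\langle\bu,\bxi_i\rangle\sim\N(0,1)$.
Then $\bu^\top\hat\Sigma\bu$ is the empirical variance of the $n$ numbers $\rho y_i+h_i$.
With bars denoting averages over the unlabeled samples,
\[
\bu^\top M\bu=\overline{h^2-1}+2\rho\,\overline{yh}-(\rho\,\bar y+\bar h)^2.
\]
Lemma \ref{lem:chernoff} applies to each of the four averages, and their laws do not depend on $\bu$ or $p$.
As $|\rho|\le\sqrt\lambda$, a small enough $\delta=\delta(\epsilon,\lambda)$ gives
$\Prob(|\bu^\top M\bu|>\epsilon/2)\le8e^{-cn}$ with $c=c(\epsilon,\lambda)>0$.

Let $V\subseteq\U_T$ be a maximal set of points at pairwise distances greater than $1/4$.
In $\mathbb R^T$, the balls of radius $1/8$ around these points are disjoint and lie in a ball of radius $9/8$, so $|V|\le9^{|T|}$.
Let $\bu$ attain $\eta(T)$, which is the operator norm of the $T\times T$ submatrix of $M$.
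By maximality, some $\bu'\in V$ is within $1/4$ of $\bu$, and
\[
|\bu^\top M\bu-{\bu'}^\top M\bu'|=|(\bu-\bu')^\top M(\bu+\bu')|\le\eta(T)/2.
\]
Thus $|{\bu'}^\top M\bu'|\ge\eta(T)/2$, and a union bound over $V$ proves the lemma.
\end{proof}

\section{SSL Algorithm: Proof of Theorem \ref{thm:main}}
\label{app:main}

Since $\alpha<1-\tilde\beta<\gamma\alpha$, we have $m=o(n)$, and $m\ge k$ for large $p$.
By Chebyshev's inequality, $|L_+/L-\frac12|\le L^{-1/4}$ with probability tending to one.
We condition on labels $y_1,\dots,y_L$ with this property; all estimates below are uniform over such labels.
Then $\w_L\sim\N(2\bmu,\sigma^2{\bf I}_p)$ with $\sigma^2=1/L_++1/L_-=(4+o(1))/L$. Hence
\[
\z:=\w_L/\sigma=\tau\sqrt k\,\bth+\g,\qquad
\g\sim\N(0,{\bf I}_p),\qquad
\tau=\frac{2\sqrt{\lambda/k}}{\sigma}=\sqrt{(2\beta+o(1))\log p}.
\]

\paragraph{Screening.}
Fix $b$ with $\max\{\tilde\beta,0\}<b<\beta$, and let $t=\sqrt{2b\log p}$.
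The set $S_L$ is a top-$m$ set of $\z$, whose entries have mean $\pm\tau$ on $S$ and mean zero elsewhere.
Taking expectations in \eqref{eq:select},
\[
\E\ell(S_L)\le\Phi^c(\tau-t)+\frac{2p}{m}\Phi^c(t)\le\Phi^c(\tau-t)+\frac{2p^{1-b}}{m}\longrightarrow0.
\]
So $\ell(S_L)=o_P(1)$.

\paragraph{Support recovery.}
The set $S_L$ is independent of $\D_n$ and has size $o(n)$.
Lemma \ref{lem:net}, applied conditionally on $S_L$, gives $\eta(S_L)=o_P(1)$.
The top-$k$ sets of $\vpca$ do not depend on its sign, so we may assume $\langle\vpca,\bth\rangle\ge0$.
By \eqref{eq:round} and \eqref{eq:pca},
\[
\ell(\hat S)\le4\|\vpca-\bth\|^2\le8\ell(S_L)+16\eta(S_L)/\lambda=o_P(1).
\]
This is the first claim.

\paragraph{Classification.}
Choose $\bv\in\{\hv,-\hv\}$ with $\langle\bv,\bth\rangle\ge0$.
As $\hat S\subseteq S_L$, we have $\eta(\hat S)\le\eta(S_L)$, and \eqref{eq:pca} gives
\[
\|\bv-\bth\|^2\le2\ell(\hat S)+4\eta(S_L)/\lambda=o_P(1).
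\]
Next we check that the sign rule selects $\bv$.
The vector $\bv-\bth$ has at most $2k$ nonzero entries, so $\|\bv-\bth\|_1\le\sqrt{2k}\,\|\bv-\bth\|$.
By a union bound, $\|\z\|_\infty\le\tau+2\sqrt{\log p}=O(\tau)$ with probability at least $1-2/p$.
Since $\langle\bth,\g\rangle\sim\N(0,1)$,
\[
\langle\bv,\z\rangle\ge\tau\sqrt k+\langle\bth,\g\rangle-\|\bv-\bth\|_1\|\z\|_\infty=\tau\sqrt k\,(1+o_P(1)).
\]
Thus $\hv=\bv$ with probability tending to one, and $\langle\hv,\bth\rangle\to1$ in probability.

Finally, the likelihood ratio of the two classes is $e^{2\langle\bmu,\x\rangle}$, so $\sign\langle\bth,\x\rangle$ is an optimal classifier.
For a unit vector $\bu$ and a fresh sample, $y\langle\bu,\x\rangle\sim\N(\sqrt\lambda\langle\bu,\bth\rangle,1)$. Therefore
\[
\mathcal E(C)=\Phi^c\big(\sqrt\lambda\,\langle\hv,\bth\rangle\big)-\Phi^c\big(\sqrt\lambda\big)=o_P(1).
\]
As $0\le\mathcal E(C)\le1$, its expectation also tends to zero. \hfill$\Box$

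\section{The Computational Lower Bound}
\label{app:lowdeg}

This appendix is not needed for Theorem \ref{thm:main}.
It concerns the following testing problem of \citet{AN}.
Under $\mathbb Q$, the data $(\x_1,\dots,\x_{L+n})$ are standard Gaussian noise.
Under $\mathbb P$, an independent signal
\[
X=(\bmu,\dots,\bmu,\;y_{L+1}\bmu,\dots,y_{L+n}\bmu)
\]
is added to this noise.
Here $\bmu$ equals $\sqrt{\lambda/k}$ on a uniformly random set $S$ of size $k$ and vanishes elsewhere, and the $y_i$ are independent uniform signs.
The low-degree norm $\|\mathcal L^{\le D}\|$ is the maximum of $\E_{\mathbb P}f/(\E_{\mathbb Q}f^2)^{1/2}$ over nonzero polynomials $f$ of degree at most $D$ in the data.

\begin{theorem}[{\citealp[Theorem 2.6]{AN}}]
Assume \eqref{eq:scaling} with $\beta<\frac12-\alpha$ and $\gamma<2$, and let $D=(\log p)^2$.
Then $\|\mathcal L^{\le D}\|^2\le1+o(1)$. In particular, it is bounded.
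\end{theorem}

We start, as the original proof does, from the general identity for a random signal in standard Gaussian noise \citep[Theorem 2.6]{KWB}: if $X'$ is an independent copy of $X$, then
\[
\|\mathcal L^{\le D}\|^2=\sum_{0\le d\le D}\frac{\E\langle X,X'\rangle^d}{d!}.
\]
Minkowski's inequality then takes the place of the original binomial expansions.

\begin{proof}
We have $\langle X,X'\rangle=\frac\lambda kG\,(L+R)$, where $G=|S\cap S'|$, and $R$ is a sum of $n$ independent uniform signs, independent of $G$.
Let $q$ be the least even integer with $q\ge D$.
Replacing the signs by standard Gaussians does not decrease any term in the expansion of $\E R^q$, so $\E R^q\le(q-1)!!\,n^{q/2}\le(qn)^{q/2}$.
By the inequalities of Jensen and Minkowski, $\E|L+R|^d\le(L+\sqrt{qn})^d$ for all $d\le q$. Hence
\[
\|\mathcal L^{\le D}\|^2\le\E e^{sG},\qquad
s=\frac\lambda k\big(L+\sqrt{qn}\big)\le2\beta\log p+o(1),
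\]
where the last step uses $\gamma<2$.
Now $e^{sG}\le\sum_{J\subseteq S\cap S'}e^{s|J|}$, and $\Prob(J\subseteq S')\le(k/p)^{|J|}$ for each fixed set $J$.
Conditioning on $S$ and summing over $J\subseteq S$ gives
\[
\E e^{sG}\le\Big(1+\frac{ke^s}{p}\Big)^k\le\exp\Big(\frac{k^2e^s}{p}\Big)=\exp\big(O(p^{2\alpha+2\beta-1})\big)=1+o(1).\qedhere
\]
\end{proof}

\end{document}
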